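\documentclass[twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\theoremstyle{remark}\newtheorem{remark}{Remark}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\spn}{span}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}
\allowdisplaybreaks

\title{\LARGE\bf Limits of Robust State Estimation from\\ Noisy Input-State-Output Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies when a state estimator learned from noisy input-state-output data can be robustly globally exponentially stable (RGES) for every linear plant consistent with the data. The offline noise is bounded and lies in known subspaces, possibly the whole space. We assume full-rank data, some slack in the noise bounds, and minimal plants with at least two states. Estimators are deterministic and causal, but otherwise arbitrary. The answers depend on a matrix pencil that the noisy data determine exactly.

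First, when one linear controller stabilizes all consistent plants, the joint estimation and control problem of Liu, Sun, Wang, Bullo and Chen is solvable if and only if the pencil has no zero at infinity. It is therefore unsolvable for unrestricted offline noise. On the other hand, a nonlinear estimator removes the minimum-phase condition that every linear time-invariant design needs. Second, for arbitrary inputs and online signal-to-noise ratio $R\to\infty$, the minimax number of instants at which the error exceeds a large multiple of the noise level is zero, of order $\log R$, or infinite. In the middle case the coefficient of $\log R$ tends to $n_u/\log\zeta$ as the multiple grows, where $\zeta$ is the least modulus of an unstable zero. This limit is proved for one input, and for $n_u$ independent inputs when that zero is real. Third, exciting inputs restore a noise-proportional error if no consistent plant has a controllability index above the least right minimal index of the pencil. They cannot do so if a plant that fits the data with slack has a larger index.
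\end{abstract}

\section{Introduction}\label{sec:intro}
A useful state estimator has an error that reflects the noise and the quality of the initial guess, however large the state may be. With a known linear model, any stable Luenberger observer has this property. With a model learned from noisy data, the model error multiplies the state and the input, and acts as a disturbance that grows with them. Online input-output measurements need not repair this, since they do not reveal the state coordinates.

Data-driven estimators therefore rely on states recorded offline. Unknown input observers (UIOs) were built from such records in \cite{turan}. It was shown in \cite{disaro} that they exist under exactly the model-based conditions of \cite{hautus}: a rank condition, which limits the dimension of the noise, and a minimum-phase condition. Recent extensions treat descriptor systems \cite{zhang} and input reconstruction \cite{breukelman}. The moving horizon estimator of \cite{wolff} is practically stable, with an offset caused by the offline noise. Liu \emph{et al.} \cite{liu} proposed to design the estimator together with the controller. They state that their data-based LQG controller is robustly globally exponentially stable (RGES) as an estimator and renders the plant input-to-state practically stable (ISpS), for small offline noise in arbitrary directions.

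Our aim is to find out how much of this guarantee any design can deliver. As in \cite{informativity}, a guarantee must cover all plants consistent with the data. We confine the offline noise to given subspaces, which interpolates between the noise-free and the noisy settings of \cite{liu}. The joint design turns out to remove exactly one of the two UIO conditions. In particular, RGES as defined in \cite{liu} is unattainable in the noisy setting of that paper; see Remark~\ref{rmk:source}.

Several other works are related. In \cite{muntwiler}, the existence of a stable estimator under parametric uncertainty is characterized by a Lyapunov function and then assumed. There the initial parameter error enters the transient bound, which RGES does not permit. We give explicit conditions and quantify what is achievable when they fail. The lower bounds of \cite{lee} concern the sample complexity of LQG control, rather than the state error. Counting the instants at which a specification fails follows the mistake bounds of \cite{ho}. Our last result evaluates an identifiability test of the type introduced in \cite{glover}.

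Under Assumptions~\ref{as:data} and \ref{as:min} below, and for deterministic designs, we contribute the following.
\begin{itemize}
\item[c1)] Given a common linear stabilizer, RGES and ISpS are jointly achievable if and only if the rank condition holds. Linear time-invariant (LTI) designs also need the minimum-phase condition.
\item[c2)] Under arbitrary bounded signals, large errors can be forced never, logarithmically often, or infinitely often. We find the limiting logarithmic rate for one input, and for independent inputs when the slowest unstable zero is real. It does not depend on the number of states.
\item[c3)] Under exciting inputs, both UIO conditions can be replaced by an inequality between two integers. This allows more noise channels than outputs.
\end{itemize}

\emph{Notation:} The transpose, without conjugation, is $M'$, and $\|\cdot\|$ is the Euclidean or spectral norm. The open unit disc is $\mathbb D$. We write $u_{[s,t]}$ for the samples $u(s),\dots,u(t)$, and $H_k(u_{[s,t]})$ for their Hankel matrix with $k$ block rows. The letter $c$ and the symbol $O(\cdot)$ stand for constants that may change between occurrences. They depend only on the offline data and on parameters declared fixed.

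\section{Preliminaries and Problem Formulation}

\subsection{Problem formulation}
A plant $S=(A,B,C)$ is the system
\begin{subequations}\label{eq:sys}
\begin{align}
x(t+1)&=Ax(t)+Bu(t)+w(t)\\
y(t)&=Cx(t)+v(t)
\end{align}
\end{subequations}
with $n_x$ states, $n_u$ inputs and $n_y$ outputs. Put $\phi(t):=[x(t)'~u(t)']'$. An offline experiment provides matrices of states $X_0$, successor states $X_1$, inputs $U_0$ and outputs $Y_0$, with
\begin{equation}\label{eq:data}
X_1=AX_0+BU_0+W_0,\qquad Y_0=CX_0+V_0 .
\end{equation}
The columns of $W_0$ lie in a known subspace $\cW$ and have norm at most $\bar w>0$. Those of $V_0$ lie in a known subspace $\cV$ and have norm at most $\bar v>0$. Let $\cS$ be the set of plants satisfying \eqref{eq:data} for some such $W_0,V_0$. A plant in $\cS$ is \emph{inner} if it meets the norm bounds strictly.

The online noise may point in any direction. Thus \cite[Section III]{liu} corresponds to $\cW=\{0\}$, $\cV=\{0\}$, and \cite[Section IV]{liu} to $\cW=\mathbb R^{n_x}$, $\cV=\mathbb R^{n_y}$.

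\begin{assumption}[Rank and slack]\label{as:data}
The matrix $\Phi_0:=[X_0'~U_0']'$ has full row rank. Some plant $S_0=(A_0,B_0,C_0)\in\cS$ meets both norm bounds with slack $\delta>0$.
\end{assumption}

\begin{assumption}[Minimality]\label{as:min}
We have $n_x\ge2$, and all plants in $\cS$ are controllable and observable.
\end{assumption}

Both assumptions are in force throughout. The set $\cS$ is compact and convex. Its diameter is small when the noise bounds are small relative to the excitation, in which case minimality is inherited from the true plant. With $r:=\delta/\|\Phi_0\|$, the plant $([A_0~B_0]+\Delta,\,C_0+\Gamma)$ belongs to $\cS$ whenever
\begin{equation}\label{eq:ball}
\im\Delta\subset\cW,\quad\im\Gamma\subset\cV,\quad\|\Delta\|,\|\Gamma\|\le r .
\end{equation}
Likewise, an inner plant stays inner under sufficiently small perturbations with these ranges.

An \emph{estimator} is any sequence of maps $(\hat x_0,u_{[0,t-1]},y_{[0,t]})\mapsto\hat x(t)$, where $\hat x_0$ is an initial guess. A \emph{controller} is any sequence of maps $(\hat x_0,y_{[0,t]})\mapsto u(t)$. Both may depend on the offline data. Let $e(t):=x(t)-\hat x(t)$ and $\bar n_t:=\max_{s\le t}\max\{\|w(s)\|,\|v(s)\|\}$.

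\begin{definition}[RGES]\label{def:rges}
An estimator is RGES for a plant if there are $\beta\in\mathcal{KL}$ and $\pi\in\mathcal K$ such that, for all $x(0)$, $\hat x_0$, $t$ and all noise within given bounds,
\begin{equation}\label{eq:rges}
\|e(t)\|\le\beta(\|x(0)-\hat x_0\|,t)+\pi(\bar n_t).
\end{equation}
\end{definition}

This is \cite[Definition 2]{liu}, relaxed to allow the current noise sample. Our RGES estimators satisfy the stronger bound
\begin{equation}\label{eq:exp}
\|e(t)\|\le c\lambda^t\|x(0)-\hat x_0\|+c\bar n_t,\qquad\lambda<1,
\end{equation}
uniformly over $\cS$. A closed loop is ISpS if, for bounded $v$, one has $\|x(t)\|\le\beta(\|x(0)\|,t)+\pi(\max_{s<t}\|w(s)\|)+D_0$ for some such $\beta,\pi$ and a constant $D_0$. The following is \cite[Problem 1]{liu}, with the quantifier over plants made explicit.

\begin{problem}\label{problem}
Find a controller and an estimator such that, for every plant in $\cS$, the closed loop is ISpS and the estimator is RGES along its trajectories.
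\end{problem}

\subsection{The noise pencil}
Let $P$ and $Q$ be the orthogonal projectors onto $\cW^\perp$ and $\cV^\perp$. Since $PX_1=P[A~B]\Phi_0$ and $QY_0=QCX_0$, the matrices $PA$, $PB$ and $QC$ are known and common to all plants in $\cS$. So are
\begin{equation*}
M(z):=\begin{bmatrix}P(zI-A)\\QC\end{bmatrix},\qquad
M(\infty):=\begin{bmatrix}P\\QC\end{bmatrix}.
\end{equation*}
Define the set of \emph{zeros}
\begin{equation*}
\cZ:=\{z\in\mathbb C\cup\{\infty\}:\ker M(z)\ne\{0\}\}.
\end{equation*}
Let $\nu$ be the least degree of a nonzero polynomial vector $\xi(z)$ with $M(z)\xi(z)\equiv0$, and $\nu=\infty$ if there is none. This is the least right minimal index of the pencil.

For $\cW=\im E_w$ and $\cV=\{0\}$, the condition $\infty\notin\cZ$ reads $\rank CE_w=\rank E_w$, and $\cZ\subset\mathbb D$ combines the two UIO conditions. For unrestricted offline noise, $M=0$. Then every point is a zero and $\nu=0$.

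\subsection{Relevant results}
We use the Brunovsk\'y form \cite{brunovsky}. If $(A,B)$ is controllable, there are a matrix $K$ and a basis $\{a_{ij}:1\le i\le\rank B,\ 0\le j<\kappa_i\}$, with $\kappa_1\ge\kappa_2\ge\cdots\ge1$, such that
\begin{equation}\label{eq:brun}
(A+BK)a_{ij}=a_{i,j-1},\quad\im B=\spn\{a_{i,\kappa_i-1}\}_i,
\end{equation}
where $a_{i,-1}=0$. The controllability index is $\kappa(S):=\kappa_1$. The matrix $A+BK$ is nilpotent, and its range meets $\im B$ only at $0$. The vectors $a_i(z):=\sum_jz^ja_{ij}$ satisfy $(zI-A)a_i(z)\in\im B$.

By observability and compactness, the following holds uniformly over $\cS$.
\begin{itemize}
\item[(O)] If $\xi(s+1)-A\xi(s)$ and $C\xi(s)$ are $O(\epsilon)$ for $t-n_x\le s<t$, then $\xi(t)=O(\epsilon)$.
\end{itemize}
For two plants $S$ and $\tilde S$ we write
\begin{equation*}
D:=\begin{bmatrix}\tilde A-A&\tilde B-B\\\tilde C-C&0\end{bmatrix}.
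\end{equation*}
If $\infty\notin\cZ$, choose $J_1,J_2$ with $J_1P+J_2QC=I$. Then
\begin{equation}\label{eq:inv}
x(t+1)=Fx(t)+h(t)+O(\bar n_{t+1}),
\end{equation}
where $F:=J_1PA$ and $h(t):=J_1PBu(t)+J_2Qy(t+1)$ are known. This leads to the classical UIO \cite{hautus,disaro}, which we recall in our notation.

\begin{lemma}[UIO]\label{lem:uio}
If $\cZ\subset\mathbb D$, a linear estimator satisfies \eqref{eq:exp} for all plants in $\cS$ and all inputs.
\end{lemma}
\begin{proof}
By \eqref{eq:sys} and \eqref{eq:inv},
\begin{equation*}
C_1x(t):=\begin{bmatrix}P(F-A)\\QC\end{bmatrix}x(t)=\begin{bmatrix}PBu(t)-Ph(t)\\Qy(t)\end{bmatrix}
\end{equation*}
up to $O(\bar n_{t+1})$. If $F\xi=z\xi$ and $C_1\xi=0$, then $M(z)\xi=0$. Hence $(F,C_1)$ is detectable, and a Luenberger observer for \eqref{eq:inv} satisfies \eqref{eq:exp}.
\end{proof}

\section{Joint Estimation and Control}

This section settles Problem~\ref{problem}. By an \emph{LTI design} we mean an LTI system with input $y$ and outputs $(u,\hat x)$ whose initial state is linear in $\hat x_0$. The controller of \cite{liu} is an example.

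\begin{theorem}[Solvability of Problem~\ref{problem}]\label{thm:joint}
Let Assumptions~\ref{as:data} and \ref{as:min} hold.
\begin{itemize}
\item[i)] Suppose $\infty\in\cZ$. Let $\eta\in\ker M(\infty)$ be a real unit vector and $x_0\ne0$ be orthogonal to $\eta$. For every controller and estimator, some plant in $\cS$, run from $x(0)=\hat x_0=x_0$ without noise, has
\begin{equation}\label{eq:lb}
\|e(1)\|\ge\frac{r^2}{2(r+\|C_0\eta\|)}\,\|x_0\| .
\end{equation}
Hence Problem~\ref{problem} has no solution.
\item[ii)] Suppose $\infty\notin\cZ$. Every finite-dimensional LTI controller that stabilizes all plants in $\cS$, started from rest, can be paired with an estimator satisfying \eqref{eq:exp}. The pair solves Problem~\ref{problem}.
\item[iii)] An LTI design can solve Problem~\ref{problem} only if $\cZ\subset\mathbb D$.
\end{itemize}
\end{theorem}

\begin{proof}
i) Let $u_0$ be the input chosen after $y(0)=C_0x_0$. Put $\rho=\|x_0\|$, $x_1=A_0x_0+B_0u_0$ and $\alpha=\eta'x_1/\rho$. Changing the sign of $\eta$, assume $\alpha\ge0$. Define
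\begin{equation*}
\theta=\frac{r^2}{r+\|C_0\eta\|},\qquad\Gamma=\frac{\theta\,C_0\eta\eta'}{\alpha+r-\theta},
\end{equation*}
with $\Gamma=0$ if $C_0\eta=0$. Since $\theta\|C_0\eta\|=r(r-\theta)$, we have $\|\Gamma\|\le r$. Also $\eta\in\cW$ and $C_0\eta\in\cV$. By \eqref{eq:ball}, $\cS$ contains
\begin{gather*}
(A_0+r\eta x_0'/\rho,\ B_0,\ C_0),\\
(A_0+(r-\theta)\eta x_0'/\rho,\ B_0,\ C_0+\Gamma).
\end{gather*}
Both plants give $y(0)=C_0x_0$, because $\Gamma x_0=0$. Their next states are $x_1+r\rho\eta$ and $x_1+(r-\theta)\rho\eta$. The matrix $\Gamma$ maps the latter to $\theta\rho C_0\eta$, so they also give the same $y(1)$. One estimate $\hat x(1)$ must thus serve two states at distance $\theta\rho$, which proves \eqref{eq:lb}. The right side of \eqref{eq:rges} is zero on these trajectories.

ii) The recursion \eqref{eq:inv} may be unstable. We use it only for a fixed number of steps, fit a model to the result, and then switch to a Kalman observer.

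Let $n_c$ be the order of the closed loop and $\Xi$ its state matrix. By the Cayley--Hamilton theorem, $\Xi^t=\sum_{k<n_c}\gamma_k(t)\Xi^k$, where the $\gamma_k(t)$ are entries of the $t$-th power of the companion matrix of $\det(zI-\Xi)$. As $S$ ranges over $\cS$, both $\Xi$ and this companion matrix range over compact sets of Schur matrices. Hence $\|\Xi^t\|$ and $|\gamma_k(t)|$ are at most $c\lambda^t$ for some $\lambda<1$. This gives ISpS. Splitting $\phi$ into its free and forced responses also gives
\begin{equation}\label{eq:ch}
\phi(t)=\sum_{k<n_c}\gamma_k(t)\phi(k)+O(\bar n_t),\qquad t\ge n_c .
\end{equation}

Set $\hat x(0)=\hat x_0$ and $\hat x(t+1)=F\hat x(t)+h(t)$ for $t<n_c$. Then $e(t)=O(\|e(0)\|+\bar n_t)$ for $t\le n_c$. At time $n_c$, solve the convex program
\begin{equation}\label{eq:fit}
\min_{\tilde S\in\cS}\ \max_{k<n_c}\left\|\begin{bmatrix}\hat x(k+1)\\y(k)\end{bmatrix}-\begin{bmatrix}\tilde A&\tilde B\\\tilde C&0\end{bmatrix}\begin{bmatrix}\hat x(k)\\u(k)\end{bmatrix}\right\| .
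\end{equation}
The true plant has cost $O(\|e(0)\|+\bar n_{n_c})$, and so does the minimizer. Subtracting their residuals shows that $D\phi(k)$ has this order for $k<n_c$. By \eqref{eq:ch},
\begin{equation}\label{eq:Dphi}
\|D\phi(t)\|\le c\lambda^t\|e(0)\|+c\bar n_t,\qquad t\ge n_c .
\end{equation}
For $t\ge n_c$ let
\begin{equation*}
\hat x(t+1)=\tilde A\hat x(t)+\tilde Bu(t)+\tilde L(y(t)-\tilde C\hat x(t)),
\end{equation*}
where $\tilde L$ is the steady-state Kalman gain of $\tilde S$ for identity covariances. This gain is continuous in $\tilde S$, so $\tilde A-\tilde L\tilde C$ lies in a compact set of Schur matrices. The error obeys
\begin{equation*}
e(t+1)=(\tilde A-\tilde L\tilde C)e(t)-[I~{-\tilde L}]D\phi(t)+O(\bar n_t).
\end{equation*}
With \eqref{eq:Dphi}, this yields \eqref{eq:exp} for a possibly larger $\lambda<1$.

iii) By i), $\infty\notin\cZ$. Take $\omega\in\cW$ and $\upsilon\in\cV$. Let $g$ be the response of $e$, in the loop with $S_0$ at rest, to the pulse $(w(0),v(0))=(\omega,\upsilon)$. For a unit vector $a$ and small $\theta\ne0$, the plant $(A_0+\theta\omega a',B_0,C_0+\theta\upsilon a')$ lies in $\cS$. It behaves like $S_0$ driven by the noise $(\omega,\upsilon)\theta a'x(t)$. From $x(0)=\hat x_0=a$ and without noise, RGES forces $e\equiv0$ for this plant and for $S_0$. By superposition, the convolution of $g$ with $a'x$ vanishes. Since $a'x(0)=1$, we get $g=0$.

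Thus noise in $\cW\times\cV$ has no effect on $e$ for $S_0$, and $e(t)\to0$ under all such noise. Suppose $M(z)\xi=0$ with $\xi\ne0$. Take $\hat x_0=0$, $x(0)=\re\xi$, $w(t)=\re(z^t(zI-A_0)\xi)$ and $v(t)=-\re(z^tC_0\xi)$. Then $y$, $u$ and $\hat x$ vanish, so $e(t)=\re(z^t\xi)\to0$. The same holds for $\mathrm i\xi$, whence $|z|<1$.
\end{proof}

\begin{remark}[Relation to \cite{liu}]\label{rmk:source}
For unrestricted offline noise, part i) applies however small $\bar w$ and $\bar v$ are. If $n_y<n_x$, one can take $C_0\eta=0$, and the bound becomes $r\|x_0\|/2$. The proof of RGES in \cite[Theorem 9]{liu} uses $\hat x(0)=0$. For that guess, \eqref{eq:rges} follows from closed-loop stability, and is met even by $\hat x\equiv0$. Theorem~\ref{thm:joint} shows that no design extends it to all initial guesses, as \cite[Definition 2]{liu} requires. The ISpS claim is not affected.
\end{remark}

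\section{Estimation under Arbitrary Inputs}

The estimator above exploits the fact that a stable loop produces no new directions after $n_c$ steps. When the input is not ours to choose, large errors may be unavoidable, and we ask how many there must be.

Normalize the online noise level to one. An \emph{$R$-run} consists of a plant in $\cS$, an initial guess, and a trajectory of \eqref{eq:sys} with
\begin{equation}\label{eq:unit}
\|x(0)-\hat x_0\|\le1,\quad\|w(t)\|\le1,\quad\|v(t)\|\le1
\end{equation}
and $\|\phi(t)\|\le R$ for all $t$. A \emph{violation} is a time $t$ with $\|e(t)\|>\tau$. Define
\begin{equation*}
\cN(\tau,R):=\inf_{\text{estimators}}\ \sup_{R\text{-runs}}\ \#\{t:\|e(t)\|>\tau\}.
\end{equation*}
Let $\underline\alpha(\tau)$ and $\overline\alpha(\tau)$ be the lower and upper limits of $\cN(\tau,R)/\log R$ as $R\to\infty$.

\begin{theorem}[Number of violations]\label{thm:count}
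Under Assumptions~\ref{as:data} and \ref{as:min}, there is $\tau_0$ such that the following hold for $\tau\ge\tau_0$.
\begin{itemize}
\item[i)] If $\cZ\subset\mathbb D$, then $\cN(\tau,R)=0$ for all $R$.
\item[ii)] If $\cZ$ meets the unit circle, then $\cN(\tau,R)=\infty$ for all large $R$.
\item[iii)] Otherwise $0<\underline\alpha(\tau)\le\overline\alpha(\tau)<\infty$. Let $\zeta\in(1,\infty]$ be the least modulus of a zero outside $\mathbb D$. Then
\begin{equation}\label{eq:rates}
\underline\alpha(\tau)\ge\frac1{\log\zeta},\qquad\lim_{\tau\to\infty}\overline\alpha(\tau)\le\frac{n_u}{\log\zeta}.
\end{equation}
If $n_u=1$, or if a real zero has modulus $\zeta$ and $\rank B_0=n_u$, then
\begin{equation}\label{eq:exact}
\lim_{\tau\to\infty}\underline\alpha(\tau)=\lim_{\tau\to\infty}\overline\alpha(\tau)=\frac{n_u}{\log\zeta}.
\end{equation}
\end{itemize}
\end{theorem}

In particular, an estimator can be RGES for all inputs, with $\beta$ and $\pi$ common to all plants, only if $\cZ\subset\mathbb D$. Formula \eqref{eq:exact} says that each input channel can hide one mode $\zeta^t$ while it grows from the noise level to $R$, and can do so only once.

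Part i) is Lemma~\ref{lem:uio}. The next two subsections prove the rest.

\subsection{Lower bounds}
In this subsection $\tau$ and the integer $q$ below are fixed, and all runs start from $x(0)=\hat x_0=0$.

Let $S$ be inner, let $z$ be a finite zero, and let $M(z)\xi=0$ with $\xi\ne0$. Choose $a\ne0$ and $b$ with $za=Aa+Bb$, and a vector $f$, as follows. For real $z$, take $\xi,a,b,f$ real with $f'a=1$. For nonreal $z$, take $a$ linearly independent of its conjugate $\bar a$, and $f$ with $f'a=2$ and $f'\bar a=0$. Such an $a$ exists: use $a_1(z)$ if $\kappa_1\ge2$, and $a_{10}+\mathrm ia_{20}$ otherwise. For real $\theta$ put
\begin{gather*}
T_\theta=I+\theta\re(\xi f'),\qquad C_\theta=CT_\theta^{-1},\\
A_\theta=A+\theta\re\big((zI-A)\xi f'\big)T_\theta^{-1}.
\end{gather*}

\begin{lemma}[Indistinguishable modes]\label{lem:modes}
For small $|\theta|$, the plant $S_\theta=(A_\theta,B,C_\theta)$ is inner and has the noise-free trajectory
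\begin{equation}\label{eq:mode}
\begin{gathered}
x(t)=\re\big(z^t(a+\theta\xi)\big),\\
u(t)=\re(z^tb),\qquad y(t)=\re(z^tCa).
\end{gathered}
\end{equation}
\end{lemma}
\begin{proof}
From $M(z)\xi=0$ we get $P(A_\theta-A)=0$ and $Q(C_\theta-C)=0$, so $S_\theta$ is inner. The choice of $f$ gives $T_\theta a=a+\theta\xi$ and $\re((zI-A)\xi f')a=(zI-A)\xi$. Hence $A_\theta(a+\theta\xi)+Bb=z(a+\theta\xi)$ and $C_\theta(a+\theta\xi)=Ca$.
\end{proof}

\emph{A zero on the unit circle.} Let $|z|=1$. Replacing $\xi$ by $\mathrm i\xi$ if needed, $\re(z^t\xi)$ does not tend to zero. Take two values of $\theta$, and multiply \eqref{eq:mode} by a scalar that rises slowly from $0$ to $R/c$ and then stays constant. The increments are absorbed in $w$. We obtain two $R$-runs with the same input and output. For large $R$ their states are more than $2\tau$ apart infinitely often, so one run has infinitely many violations. This proves ii).

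From now on $\cZ$ misses the unit circle, and is therefore finite.

\emph{A finite zero with $|z|=\zeta$.} We have $\|\re(z^t\xi)\|\ge\zeta^t/c$. This is clear for real $z$. For nonreal $z$, the vectors $\xi,\bar\xi$ are independent, since otherwise $M(z)\xi=M(\bar z)\xi=0$ and every point would be a zero.

Fix $q$ distinct small values of $\theta$. A \emph{stage} starts at the zero state. One noise pulse of norm at most one puts the state on a fixed small multiple of \eqref{eq:mode}, which is then followed for $\log R/\log\zeta-O(1)$ steps. The estimator sees the same data for every $\theta$. After $O(1)$ steps the $q$ states are pairwise more than $2\tau$ apart, so each later step is a violation for at least $q-1$ of them. Some $\theta$ therefore yields at least
\begin{equation}\label{eq:stage}
(1-1/q)\log R/\log\zeta-O(1)
\end{equation}
violations. Select this $\theta$, and return the state to zero by deadbeat feedback. The return enlarges the amplitude by only a constant factor. Letting $q\to\infty$ proves the first inequality in \eqref{eq:rates}.

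\emph{Repeating the stage.} Let $z$ be real and $\rank B_0=n_u$. We carry out $n_u$ stages in one run. After $j$ stages we maintain an inner plant $S=(A,B_0,C)$ that generates the run so far, a matrix $K$, and a subspace $\cX$ containing all past states. We require that $\cX$ be invariant under $A+B_0K$, that this matrix be nilpotent on $\cX$, and that
\begin{equation*}
\dim(\cX\cap\im B_0)\le j .
\end{equation*}
Initially $S=S_0$, $K=0$ and $\cX=\{0\}$.

Let $j<n_u$. The vectors $a_i(z)$ span an $n_u$-dimensional space of vectors $a$ with $(zI-A)a\in\im B_0$. Those lying in $\cX$ are mapped injectively into $\cX\cap\im B_0$ by $zI-A-B_0K$. We can thus choose $a\notin\cX$ and $f\perp\cX$. Then $(A_\theta,C_\theta)$ agrees with $(A,C)$ on $\cX$, so every $S_\theta$ generates the past. Perform a new stage and select $\theta$ as before.

It remains to choose the deadbeat feedback. The pair induced by $(A_\theta+B_0K,B_0)$ on $\mathbb R^{n_x}/\cX$ is controllable. Add its Brunovsk\'y feedback to $K$ to obtain $K_1$, which equals $K$ on $\cX$. Then $A_1:=A_\theta+B_0K_1$ is nilpotent, and modulo $\cX$ the ranges of $A_1$ and $B_0$ meet only at $0$. Put
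\begin{gather*}
g=(zI-A_1)(a+\theta\xi)\in\im B_0,\\
\cX_1=\cX+\spn\{A_1^lg:l\ge0\}.
\end{gather*}
This subspace is $A_1$-invariant and contains $a+\theta\xi=\sum_lz^{-l-1}A_1^lg$. Modulo $\cX$ it meets $\im B_0$ only in multiples of $g$, so $\dim(\cX_1\cap\im B_0)\le j+1$. The input $u=K_1x$ returns the state to zero inside $\cX_1$, which completes the induction.

All choices depend only on the selected values of $\theta$, for which there are at most $q^{n_u}$ possibilities. The constants are therefore independent of $R$ and of the estimator. Adding \eqref{eq:stage} over the stages and letting $q\to\infty$ gives
\begin{equation}\label{eq:multi}
\underline\alpha(\tau)\ge n_u/\log\zeta .
\end{equation}

\emph{The case $\zeta=\infty$.} Here $1/\log\zeta=0$, and we must show $\underline\alpha(\tau)>0$. Take real unit vectors $\eta\in\ker M(\infty)$ and $b$ with $a:=B_0b\ne0$. For $\theta$ in a small interval $I_0$ around $0$, the plants
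\begin{equation*}
S_\theta=\Big(A_0,\ B_0+\theta\eta b',\ C_0-\theta C_0\eta\frac{(a+\theta\eta)'}{\|a+\theta\eta\|^2}\Big)
\end{equation*}
lie in $\cS$ and are Lipschitz in $\theta$. From the zero state, the input $\gamma b$ produces the state $\gamma(a+\theta\eta)$ and the output $\gamma C_0a$.

Given an interval $I_j$, apply this input with $\gamma_j=3\tau/|I_j|$. One endpoint $\theta_j$ of $I_j$ causes a violation. Return the state to zero under $S_{\theta_j}$, with amplitude $O(\gamma_j)$. Let $I_{j+1}\subset I_j$ have endpoint $\theta_j$ and length $|I_j|/q$. The amplitude bound permits $\log R/\log q-O(1)$ such rounds. For $\theta$ in the last interval, the whole sequence is a trajectory of $S_\theta$. Its noise in round $j$ is at most $c_1|\theta-\theta_j|\gamma_j\le3c_1\tau/q$, where $c_1$ is independent of $q$. For large $q$ it is an $R$-run, as required.

\subsection{Upper bound}
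At time $t$, the estimator picks any plant $\tilde S\in\cS$ and states $\tilde x_{[0,t]}$ that explain the observed input and output within the bounds \eqref{eq:unit}. It returns $\hat x(t)=\tilde x(t)$. It does not use $R$ or $\tau$.

We charge violations to the volume of a convex body, as is common in online learning; see, e.g., \cite{awerbuch}. To obtain the factor $n_u$ rather than $n_x+n_u$, our body depends on long input windows and on the discounted \emph{future} of the run.

Fix $1/\zeta<\lambda<\mu<1$ and an integer $L\ge1$. Let $\ell$ be a large integer and $\tau\ge\lambda^{-\ell}$. The constants below do not depend on $\ell$, $\tau$, $R$ or the run. Fix an $R$-run with $R\ge1$ and a violation $t\ge\ell$. Put $\xi=\tilde x-x$ on $[0,t]$ and $E=\|\xi(t)\|>\lambda^{-\ell}$.

\emph{Step 1: a violation reveals a growing signal.} We use a noncausal inverse, in the manner of \cite{devasia}. By the Smith form, $M(z)$ has a rational left inverse whose finite poles lie in $\cZ$. It has a Laurent series $\sum_k\Lambda_kz^k$ that converges absolutely on $1\le|z|\le1/\lambda$. Extend $\xi$ by zero and set
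\begin{equation*}
d(s)=\begin{bmatrix}P(\xi(s+1)-A\xi(s))\\QC\xi(s)\end{bmatrix}.
\end{equation*}
Then $\xi(s)=\sum_k\Lambda_kd(s+k)$. The two plants share $PA$, $PB$ and $QC$, so \eqref{eq:unit} gives $d(s)=O(1)$ for $s\ne t$. Also $d(t)=O(E)$. Hence
\begin{equation*}
\|\xi(s)\|\le c(1+\lambda^{t-s}E),\qquad0\le s\le t .
\end{equation*}
Subtracting the two plant equations gives, for $0\le s<t$,
\begin{equation*}
D\phi(s)=\begin{bmatrix}\xi(s+1)-\tilde A\xi(s)\\-\tilde C\xi(s)\end{bmatrix}+O(1).
\end{equation*}
By (O), $E\le c+c\max_{t-n_x\le s<t}\|D\phi(s)\|$. So for large $\ell$ there are an entry $g(s)$ of $D\phi(s)$ and a time $t_0\in[t-n_x,t)$ with
\begin{equation}\label{eq:g}
|g(t_0)|\ge E/c,\qquad|g(s)|\le c\lambda^{\min\{t-s,\ell\}}E
\end{equation}
for $0\le s<t$. With $D$ frozen, $g$ is defined and bounded on all $s\ge0$.

\emph{Step 2: no short filter removes this signal.} For $p\in\mathbb R^L$ let $g_p(s)=\sum_{j=0}^{L-1}p_jg(s+j)$. For a bounded sequence $\chi$ define
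\begin{equation*}
[\chi]_t:=\sup_{s\ge0}\mu^{\max\{s-t,0\}}|\chi(s)| .
\end{equation*}
We claim that, for large $\ell$ and all $p$,
\begin{equation}\label{eq:filter}
[g_p]_t\ge\|p\|E/c,\qquad[g_p]_{t-\ell}\le c\mu^\ell[g_p]_t .
\end{equation}
Assume $\|p\|=1$, and fix $L$ distinct radii in $(1/\mu,1/\lambda)$. The polynomial $p(z)=\sum_jp_jz^j$ has at most $L-1$ roots, so it has none on the circle of one of these radii, say $\varrho$. On that circle $1/p(z)=\sum_k\pi_kz^k$ with $\sum_k|\pi_k|\varrho^k<\infty$. By a Neumann series, this sum stays bounded for nearby $p$. Since the unit sphere is compact, $\varrho$ can always be chosen so that the sum is at most $c$.

Let $\max\{L,n_x\}\le\ell_0\le\ell$. Let $g^0(s)=g(s)$ for $s\ge t-\ell_0$, and $g^0(s)=0$ for all other integers $s$. Then $g(t_0)=\sum_k\pi_kg^0_p(t_0+k)$, with absolute convergence. Consequently
\begin{equation*}
E\le c\sup_s\varrho^{t-s}|g^0_p(s)| .
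\end{equation*}
For $s\le t-\ell_0-L$ the terms vanish. For $t-\ell_0-L<s<t-\ell_0$ they are at most $c(\lambda\varrho)^{\ell_0}E$, by \eqref{eq:g}. For $s\ge t-\ell_0$ we have $g^0_p(s)=g_p(s)$, and they are at most $\varrho^{\ell_0}[g_p]_t$. Thus
\begin{equation*}
E\le c(\lambda\varrho)^{\ell_0}E+c\varrho^{\ell_0}[g_p]_t,
\end{equation*}
with $c$ independent of $\ell_0$. As $\lambda\varrho<1$, a large constant $\ell_0$ gives the first claim.

For the second claim, the terms of $[g_p]_{t-\ell}$ with $s\ge t-L$ are at most $\mu^{\ell-L}[g_p]_t$. By \eqref{eq:g} and $\lambda<\mu$, those with $s<t-L$ are at most $c\mu^\ell E$. The first claim now completes the proof of \eqref{eq:filter}.

\emph{Step 3: the volume drops.} Let $\psi(s)$ stack $x(s)$ and $u(s),\dots,u(s+L-1)$. Its dimension is $k:=n_x+Ln_u$. For each time $s\ge0$ define a norm on $\mathbb R^k$ by
\begin{equation*}
\|f\|_s:=\max\{\|f\|,[f'\psi]_s\},
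\end{equation*}
and let $V_s$ be the volume of its unit ball. These norms depend only on the run and are nondecreasing in $s$. They lie between $\|f\|$ and $\sqrt LR\|f\|$, so $V_s\ge(\sqrt LR)^{-k}V_0$.

By \eqref{eq:sys}, there is a linear map $p\mapsto f_p$ with $\|f_p\|\le c\|p\|$ and $|g_p(s)-f_p'\psi(s)|\le c\|p\|$ for all $s\ge0$. Hence $\|f_p\|_s$ and $[g_p]_s$ differ by at most $c\|p\|$. By \eqref{eq:filter} and $1/E<\mu^\ell$, this is at most $c\mu^\ell[g_p]_t$. For large $\ell$ we conclude that
\begin{equation*}
\|f_p\|_t\ge\tfrac12[g_p]_t,\qquad\|f_p\|_{t-\ell}\le c\mu^\ell\|f_p\|_t .
\end{equation*}
The first inequality and \eqref{eq:filter} show that the $f_p$ form a subspace of dimension $L$.

By John's theorem \cite{john}, every norm on $\mathbb R^k$ is within a factor $\sqrt k$ of an inner-product norm. Replace $\|\cdot\|_t$ and $\|\cdot\|_{t-\ell}$ by such norms, and consider the identity map from the former to the latter. All its singular values are at most $c$. By the Courant--Fischer theorem, $L$ of them are at most $c\mu^\ell$. Their product is the ratio of the volumes of the two ellipsoids, so
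\begin{equation}\label{eq:vol}
V_t\le c\mu^{\ell L}V_{t-\ell}.
\end{equation}

\emph{Step 4: counting.} Take $\ell$ so large that $c\mu^{\ell L}<1$. Apply \eqref{eq:vol} to the violations in each residue class modulo $\ell$, and add the first $\ell$ instants. This gives
\begin{equation*}
\cN(\tau,R)\le\ell+\frac{\ell\,(n_x+Ln_u)\log(\sqrt LR)}{\ell L\log(1/\mu)-\log c}.
\end{equation*}
Any one choice of $\lambda,\mu,L,\ell$ shows that $\overline\alpha(\tau)<\infty$ for $\tau\ge\tau_0:=\lambda^{-\ell}$. Letting $\ell\to\infty$ gives
\begin{equation*}
\lim_{\tau\to\infty}\overline\alpha(\tau)\le\frac{n_u+n_x/L}{\log(1/\mu)}.
\end{equation*}
Now let $L\to\infty$ and $\mu\downarrow1/\zeta$. This proves the second inequality in \eqref{eq:rates}. Together with the first inequality, or with \eqref{eq:multi}, it gives \eqref{eq:exact}. The proof of Theorem~\ref{thm:count} is complete.\hfill$\square$

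\section{Estimation under Exciting Inputs}

The lower bounds of Theorem~\ref{thm:count} use poorly exciting inputs. With rich inputs the transfer function can be learned online, and only the state coordinates remain in doubt. The change of coordinates $T=I+N$ alters $(A,B,C)$ by $((NA-AN)T^{-1},\,NB,\,-CNT^{-1})$. It respects the noise subspaces exactly when
\begin{equation*}
\cL_S(N):=\big(P(NA-AN),\,PNB,\,QCN\big)=0 .
\end{equation*}
Injectivity of $\cL_S$ is an identifiability test as in \cite{glover}. Here it can be evaluated in closed form.

\begin{lemma}[Index criterion]\label{lem:index}
For $S\in\cS$, the map $\cL_S$ is injective if and only if $\kappa(S)\le\nu$.
\end{lemma}
\begin{proof}
Write $\kappa=\kappa(S)$, and suppose $\cL_S(N)=0$. Then $P(zI-A)Na_i(z)=PN(zI-A)a_i(z)=0$, so $M(z)Na_i(z)\equiv0$. The degree of $Na_i(z)$ is less than $\kappa$. If $\kappa\le\nu$, all these polynomials vanish, and $N=0$.

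If $\kappa>\nu$, take a real $\xi(z)=\sum_j\xi_jz^j\ne0$ of degree $\nu$ in the kernel of $M(z)$. Then $P\xi_{j-1}=PA\xi_j$ and $QC\xi_j=0$ for all $j$, with $\xi_{-1}=\xi_\kappa=0$. Define $N\ne0$ by $Na_{1j}=\xi_j$ and $Na_{ij}=0$ for $i>1$. Clearly $QCN=0$. Since $P\xi_{\kappa-1}=0$, \eqref{eq:brun} gives $PNB=0$. It follows that $PNAa_{ij}=PNa_{i,j-1}=PANa_{ij}$ for all $i,j$. Thus $\cL_S(N)=0$.
\end{proof}

Fix a horizon $L\ge2n_x$. For $t\ge L$, let $\epsilon_t$ be the largest noise norm and $R_t$ the largest value of $\|\phi(s)\|$ on $[t-L,t]$. Let $\sigma_t$ be the $2n_xn_u$-th singular value of $H_{2n_x}(u_{[t-L,t-1]})$, taken as zero if there are too few columns.

\begin{theorem}[Estimation under excitation]\label{thm:pe}
Let Assumptions~\ref{as:data} and \ref{as:min} hold.
\begin{itemize}
\item[i)] If $\kappa(S)\le\nu$ for all $S\in\cS$, some estimator satisfies
\begin{equation*}
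\|e(t)\|\le c\,(1+R_t/\sigma_t)\,\epsilon_t
\end{equation*}
for all plants in $\cS$, all inputs, and all $t\ge L$ with $\sigma_t>0$.
\item[ii)] If $\kappa(S)>\nu$ for an inner plant $S$, there is $\tilde S\in\cS$ with the following property. Run both plants from $x(0)=\hat x_0=0$ without noise, with any common input and any estimator. In every window $[t-L,t]$, the error for one of them reaches $\sigma_t/c$.
\end{itemize}
\end{theorem}

\begin{proof}
We start with an estimate used in both parts. Consider a system of order $2n_x$ with bounded matrices, input $u$, Markov parameters $G_0,G_1,\dots$ and monic characteristic polynomial $\sum_jp_jz^j$. Suppose its noise and output are $O(\epsilon)$ on $[t-L,t]$. Combine $2n_x+1$ consecutive outputs with the weights $p_j$. The Cayley--Hamilton theorem eliminates the state and leaves
\begin{equation*}
\sum_{i=0}^{2n_x-1}\Big(\sum_{j>i}p_jG_{j-i-1}\Big)u(s+i)=O(\epsilon)
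\end{equation*}
for $t-L\le s\le t-2n_x$. The inner sums are therefore $O(\epsilon/\sigma_t)$. They form a unit triangular system in the $G_k$, so
\begin{equation}\label{eq:markov}
G_k=O(\epsilon/\sigma_t),\qquad0\le k<2n_x .
\end{equation}

i) Choose $\tilde S\in\cS$ and states $\tilde x_{[t-L,t]}$ that explain the data in the window with the smallest maximal noise norm. This minimum exists by compactness and observability, and is at most $\epsilon_t$. Return $\hat x(t)=\tilde x(t)$. Put $\rho=\epsilon_t/\sigma_t$. Applying \eqref{eq:markov} to the difference of the two plants gives $CA^kB-\tilde C\tilde A^k\tilde B=O(\rho)$ for $k<2n_x$.

We now follow the usual proof that minimal realizations are similar. Let $\mathcal O,\tilde{\mathcal O}$ be the observability matrices, and put $T=(\tilde{\mathcal O}'\tilde{\mathcal O})^{-1}\tilde{\mathcal O}'\mathcal O$. Then $TA^kB-\tilde A^k\tilde B=O(\rho)$ for $k\le n_x$. Hence $TB-\tilde B=O(\rho)$. Also, $TA-\tilde AT$ and $\tilde CT-C$ are $O(\rho)$ after multiplication by $A^kB$ for $k<n_x$. By controllability they are themselves $O(\rho)$. The plants share $PA$, $PB$ and $QC$, so the three components of $\cL_S(T-I)$ are
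\begin{equation*}
P(TA-\tilde AT),\quad P(TB-\tilde B),\quad Q(\tilde CT-C).
\end{equation*}
Lemma~\ref{lem:index} and the compactness of $\cS$ give $T-I=O(\rho)$, and then $D=O(\rho)$. So $x$ is a trajectory of $\tilde S$ with noise $O(\epsilon_t+\rho R_t)$. Applying (O) to $\tilde x-x$ finishes this part.

ii) By Lemma~\ref{lem:index}, there is an arbitrarily small $N\ne0$ with $\cL_S(N)=0$. Fix one so small that, with $T=I+N$, the plant $\tilde S=(TAT^{-1},TB,CT^{-1})$ lies in $\cS$. The two plants have the same output, and their states differ by $Nx(s)$. For $\sigma_t>0$, apply \eqref{eq:markov} to $(A,B,N)$ padded with $n_x$ zero states. By controllability, $NA^kB\ne0$ for some $k<n_x$. Therefore $\max_{t-L\le s\le t}\|Nx(s)\|\ge\sigma_t/c$, and one of the two errors reaches half of this value.
\end{proof}

\begin{remark}[Comparison and scope]
The UIO conditions in \cite{turan,disaro} concern linear observers that reject arbitrary online disturbances in $\cW$. RGES asks for less, and this is why Theorem~\ref{thm:joint}\,ii) and Theorem~\ref{thm:pe}\,i) can go beyond those conditions. The estimator of Theorem~\ref{thm:joint} solves the convex program \eqref{eq:fit} once. The estimators of Theorem~\ref{thm:count}\,iii) and Theorem~\ref{thm:pe} solve a nonconvex problem at every step, and we make no claim about their computational cost. The constants $c$ may be large. The lower bounds of Theorem~\ref{thm:count} use online noise outside $\cW$, as Definition~\ref{def:rges} allows.
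\end{remark}

\section{Examples}
In each example, Assumption~\ref{as:data} holds and $\cS$ lies in a sufficiently small neighborhood of the stated plant.

\subsection{Unrestricted process noise}
Take any minimal plant with $n_y<n_x$, and let $\cW=\mathbb R^{n_x}$. Then $P=0$ and $QC$ has a nontrivial kernel, even if the offline outputs are exact. Every point is a zero and $\nu=0$. Problem~\ref{problem} has no solution, violations can recur forever, and excitation does not remove the error.

\subsection{One noisy state equation}
Let $\cW=\im B$, $\cV=\{0\}$ and
\begin{equation*}
A=\begin{bmatrix}0&1\\0&0\end{bmatrix},\quad B=\begin{bmatrix}0\\1\end{bmatrix},\quad C=[-z_0~~1],\quad z_0\ne0 .
\end{equation*}
Here $\cZ=\{z_0\}$, so Problem~\ref{problem} is solvable for every such $z_0$. For $z_0=2$ there is neither a UIO nor an LTI solution. Under arbitrary inputs, the minimax number of violations is then $\log_2R$ to leading order, in the sense of \eqref{eq:exact}. For $m$ parallel copies it is $m\log_2R$, and for $z_0=1$ it is infinite. If instead $C=[1~~0]$, then $\cZ=\{\infty\}$. Problem~\ref{problem} is now unsolvable, although the number of violations is only logarithmic.

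\subsection{More noise channels than outputs}
Let $n_x\ge3$, and let $\mathbf e_i$ be the standard basis vectors. Take $A\mathbf e_1=0$, $A\mathbf e_i=\mathbf e_{i-1}$ for $i>1$, $B=I$ and $C=\mathbf e_1'$. Let $\cW=\spn\{\mathbf e_1,\mathbf e_3,\dots\}$ and $\cV=\{0\}$. The rank of $M(z)$ is less than $n_x$, so every point is a zero. However, $\xi\in\cW$, $A\xi\in\cW$ and $C\xi=0$ force $\xi=0$. Hence $\nu\ge1=\kappa(S)$ on $\cS$. By Theorem~\ref{thm:pe}, one output suffices under excitation, although at least half of the offline state equations are noisy.

\section{Conclusions}
Under Assumptions~\ref{as:data} and \ref{as:min}, the noise pencil describes how far data-based RGES guarantees can go. A zero at infinity rules out joint estimation and control, and it is the only obstruction once a common linear stabilizer exists. Under arbitrary inputs, a zero on the unit circle forces infinitely many large errors, while zeros outside it force logarithmically many. Under exciting inputs, the least minimal index is what matters. The exact logarithmic rate remains open for several inputs when the slowest unstable zeros are nonreal or $B_0$ is rank deficient. In those cases \eqref{eq:rates} determines its limit within a factor $n_u$.

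\begin{thebibliography}{99}
\bibitem{awerbuch} B.~Awerbuch and R.~Kleinberg, ``Online linear optimization and adaptive routing,'' \emph{J. Comput. Syst. Sci.}, vol.~74, no.~1, pp.~97--114, 2008.
\bibitem{breukelman} E.~Breukelman, T.~Shinohara, J.~Lee, and H.~Sandberg, ``Data-driven unknown input reconstruction for MIMO systems with convergence guarantees,'' arXiv:2604.08018, 2026.
\bibitem{brunovsky} P.~Brunovsk\'y, ``A classification of linear controllable systems,'' \emph{Kybernetika}, vol.~6, no.~3, pp.~173--188, 1970.
\bibitem{devasia} S.~Devasia, D.~Chen, and B.~Paden, ``Nonlinear inversion-based output tracking,'' \emph{IEEE Trans. Autom. Control}, vol.~41, no.~7, pp.~930--942, 1996.
\bibitem{disaro} G.~Disar\`o and M.~E. Valcher, ``On the equivalence of model-based and data-driven approaches to the design of unknown-input observers,'' arXiv:2311.00673, 2023.
\bibitem{glover} K.~Glover and J.~C. Willems, ``Parametrizations of linear dynamical systems: Canonical forms and identifiability,'' \emph{IEEE Trans. Autom. Control}, vol.~19, no.~6, pp.~640--646, 1974.
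\bibitem{hautus} M.~L.~J. Hautus, ``Strong detectability and observers,'' \emph{Linear Algebra Appl.}, vol.~50, pp.~353--368, 1983.
\bibitem{ho} D.~Ho, H.~M. Le, J.~C. Doyle, and Y.~Yue, ``Online robust control of nonlinear systems with large uncertainty,'' in \emph{Proc. AISTATS}, 2021.
\bibitem{john} F.~John, ``Extremum problems with inequalities as subsidiary conditions,'' in \emph{Studies and Essays Presented to R. Courant}, Interscience, 1948, pp.~187--204.
\bibitem{lee} B.~D. Lee, A.~Tsiamis, N.~Matni, M.~Morari, and J.~Lygeros, ``The fragility of learning LQG controllers,'' arXiv:2604.24442, 2026.
\bibitem{liu} W.~Liu, J.~Sun, G.~Wang, F.~Bullo, and J.~Chen, ``Learning robust data-based LQG controllers from noisy data,'' arXiv:2305.01417, May 2023.
\bibitem{muntwiler} S.~Muntwiler, J.~K\"ohler, and M.~N. Zeilinger, ``MHE under parametric uncertainty: Robust state estimation without informative data,'' arXiv:2312.14049, 2023.
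\bibitem{turan} M.~S. Turan and G.~Ferrari-Trecate, ``Data-driven unknown-input observers and state estimation,'' \emph{IEEE Control Syst. Lett.}, vol.~6, pp.~1424--1429, 2022.
\bibitem{informativity} H.~J. van Waarde, J.~Eising, H.~L. Trentelman, and M.~K. Camlibel, ``Data informativity: A new perspective on data-driven analysis and control,'' \emph{IEEE Trans. Autom. Control}, vol.~65, no.~11, pp.~4753--4768, 2020.
\bibitem{wolff} T.~M. Wolff, V.~G. Lopez, and M.~A. M\"uller, ``Robust data-driven moving horizon estimation for linear discrete-time systems,'' arXiv:2210.09017, 2022.
\bibitem{zhang} Y.~Zhang, Y.~Wang, K.~Huang, Z.~Sun, and T.~Fernando, ``Data-driven observers design for descriptor systems,'' arXiv:2604.11345, 2026.
\end{thebibliography}
\end{document}
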